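# Structured $H_\infty$ Synthesis for Large Randomly Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**— We determine the global optimum of structured $H_\infty$ synthesis, almost surely and in the limit $N\to\infty$, for networks of $N$ identical linear cells. The couplings are independent, centered and Gaussian, on the complete graph or on an expander of degree $\nu\gg\log^3N$. For a regular performance channel, all linear time-invariant controller structures of size $o(N\nu)$ which contain the decentralized controllers have the same limiting value. It is approached by placing one and the same controller in every cell. On the complete graph this covers any $o(N^2)$ links carrying filters of arbitrary order, placed and tuned with full knowledge of the couplings, and the bound $o(N^2)$ is sharp.

The common value is characterized exactly by two scaled small gain conditions on a single cell. When the coupling is isotropic and acts through the performance channel, the test is convex. In that case, for a fixed family of Youla parameters shared by the cells, critical points of the actual network criterion with bounded closed loops are asymptotically global minimizers. A sufficiently rich family brings them arbitrarily close to the common value.

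**Index Terms**— $H_\infty$ synthesis, decentralized control, sparse controllers, global optimality, Clarke critical points, random matrices, free probability.

## I. INTRODUCTION

This paper concerns $H_\infty$ synthesis for large plants when the controller has to be decentralized, sparse, or assembled from a limited number of tunable blocks. Apkarian and Noll [1] showed that such problems can be attacked by nonsmooth descent in the controller parameters alone. They report good results on large plants, but their certificate is local. This leaves the designer with two questions. How far is the computed controller from the best one of its structure? Would another structure do better?

No efficient general answer can be expected, since even stabilization under structural constraints is NP-hard [2], [3]. We study a class of typical large plants instead. They consist of $N$ copies of an arbitrary linear cell, each coupled to $\nu\gg\log^3N$ others on an expanding graph, with independent centered Gaussian gains of order $\nu^{-1/2}$. This coupling is not weak: its norm stays of order one, and it can destabilize the network. We prove three results, all for linear time-invariant controllers and in the limit $N\to\infty$.

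1) *The choice of structure does not matter* (Theorem 1). Suppose the performance channel is regular, meaning that it bounds all internal signals. Then almost surely no structure of size $o(N\nu)$ improves on identical decentralized controllers designed without knowledge of the realized gains. Size counts parameters at one frequency, so the order of the controller is unrestricted.

2) *The optimal value is that of a problem on one cell* (Theorem 2). This problem consists of two $H_\infty$ constraints with frequency-dependent multipliers, and involves no conservatism.

3) *Local certificates become global* (Theorem 3). If the coupling is isotropic and acts through the performance channel, the cell problem is convex at each performance level. Critical points with bounded closed loops, computed on the actual network over a rich enough fixed family of shared Youla parameters, are then nearly optimal among all the structures in 1).

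The formulation of [1] without Lyapunov variables is essential here. Our lower bound is a union bound against events of probability $e^{-cN\nu}$. The frequency response of a structured controller has few enough parameters for this, while a Lyapunov matrix has too many.

Global solutions of structured problems are known under quadratic invariance [4] and spatial invariance [5]. Neither holds here. Averaging of closed loops is the classical tool for symmetric plants [5], but a realization of our network has no symmetry to average over. Global optimality of Clarke critical points has been proved for unstructured state feedback [6] and for nondegenerate full-order output feedback [7]; see [8] for quantitative versions. For identical coupled cells, [9] gives sufficient LMI conditions. Sparse controllers often come close to centralized performance when each subsystem interacts mainly with a few neighbors [10], [11]. Theorem 1 shows that links can be useless when interactions are many and incoherent. Stability of random networks without controller synthesis goes back to May [12]; see also [13].

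We use the strong convergence theorem of Bandeira, Boedihardjo and van Handel [14]. Deriving uniform asymptotic freeness from concentration and covering numbers is an idea we take from Jekel and Kunnawalkam Elayavalli [15, Lemma 2.10], who treat Haar unitaries. Theorem 2 is a feedback counterpart of Lehner's formula for the norm of a free operator [16]; see also [17].

Section II states the problem and gives examples. Section III introduces the limit criterion, and Section IV shows that it governs all structures of small size. Section V derives the multiplier test, and Section VI treats convexity and critical points. Section VII solves an example in closed form and proves sharpness.

## NOTATION

We write $X^*$ for the adjoint, $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms, and $|\xi|_W^2=\langle \xi,W\xi\rangle$. Continuous and discrete time are treated together. Accordingly, $\Omega$ is either $\{\operatorname{Re}s>0\}$ or $\{|s|>1\}\cup\{\infty\}$, with closure $\bar\Omega$ and boundary $\partial\Omega$ taken in the Riemann sphere. Controllers are proper and real rational, and $RH_\infty$ is the space of stable such matrices. A function $F$ is called real if $F(\bar s)=\overline{F(s)}$.

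Network matrices are block matrices whose entries are $N\times N$ matrices. A cell matrix $M$ is identified with $M\otimes I$. The normalized trace $\operatorname{tr}=N^{-1}\operatorname{Tr}$ is applied entrywise, so it maps a network matrix to a cell matrix. Other traces and conditional expectations are applied entrywise as well. Constants $C$ do not depend on $N$.

## II. $H_\infty$ SYNTHESIS ON A RANDOM NETWORK

A cell is a plant in standard form with an additional port $v\to r$:

$$
\begin{aligned}
\dot x&=Ax+B_0v+B_1w+B_2u, & r&=C_0x,\\
z&=C_1x+D_{11}w+D_{12}u, & y&=C_2x+D_{21}w .
\end{aligned}\tag{1}
$$

Here $v,r\in\mathbb R^q$, $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. In discrete time, $\dot x$ stands for $x(t+1)$. The network consists of $N$ copies of (1), connected by

$$
v=\Delta_Nr,\qquad \Delta_N=\sum_{l=1}^{\ell}E_l\otimes G_l .\tag{2}
$$

The $E_l$ are fixed real $q\times q$ matrices. All entries of the $N\times N$ matrices $G_l$ are independent real centered Gaussians, and entry $(i,j)$ has variance $S_{ij}$. In particular, the two directions of an edge carry independent gains. The matrix $S$ is symmetric, its rows sum to one, and its entries are at most $1/\nu$, where $\nu=\nu_N$. We assume throughout:

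**(H)** $\quad\nu/\log^3N\to\infty\quad$ and $\quad\lambda_N:=\|S-N^{-1}\mathbf 1\mathbf 1^T\|\to0$.

The complete graph corresponds to $S_{ij}=1/N$ and $\nu=N$. More generally, $\nu S$ may be the adjacency matrix of a $\nu$-regular graph whose nontrivial eigenvalues are $o(\nu)$, which is what we mean by an expander. A cell may itself consist of several different subsystems.

Let $T_N(K)$ be the channel $w\to z$ of the network under the feedback $u=Ky$. The synthesis problem is

$$
\begin{array}{ll}
\text{minimize}& f_N(K):=\|T_N(K)\|_\infty\\
\text{subject to}& K\text{ stabilizes the network},\quad K\in\mathcal K_N .
\end{array}\tag{3}
$$

Its value is denoted $\gamma_N(\mathcal K_N)\in[0,\infty]$. The structure $\mathcal K_N$ is a deterministic set, but the choice of $K$ within it may depend on the $G_l$ in any way. A cell controller $K_0$ acts on the network as $K_0\otimes I$.

We also need the internal closed-loop map, which takes disturbances added to $\dot x$ and $y$ into $(x,u)$. Without coupling it is

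$$
\Phi(K)=\begin{bmatrix}R&RB_2K\\ KC_2R&K+KC_2RB_2K\end{bmatrix},\qquad R=(s-A-B_2KC_2)^{-1}.\tag{4}
$$

We use (4) both for cell controllers and for network controllers. With coupling, the map is

$$
\Phi_N(K)=\Phi(K)\big(I-J_N\Phi(K)\big)^{-1},\qquad J_N=\operatorname{diag}(B_0\Delta_NC_0,\,0).\tag{5}
$$

Thus $T_N=D_{11}+\hat C\Phi_N\hat B$, where $\hat C=[C_1\;D_{12}]$ and $\hat B=[B_1^T\;D_{21}^T]^T$. The map (4) satisfies the affine identities [18]

$$
[\,s-A\;\;-B_2\,]\,\Phi=[\,I\;\;0\,],\qquad \Phi\begin{bmatrix}s-A\\-C_2\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix},\tag{6}
$$

and $\Phi_N$ satisfies them with $A+B_0\Delta_NC_0$ in place of $A$.

The channel is called *regular* if every stabilizing $K$ satisfies $\|\Phi_N(K)\|_\infty\le C(1+f_N(K))$, with $C$ depending only on the cell and on a bound for $\|\Delta_N\|$. This holds whenever $\hat C$ is injective and $\hat B$ is surjective, however small the weights are. For other channels we will assume a bound on $\|\Phi_N\|_\infty$, which plays the role of the stability constraint in [1, (27)].

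*Definition 1:* A structure $\mathcal K_N$ has *size* at most $\kappa$ if there are integers $\Lambda,d,\delta\ge1$ with

$$\log\Lambda+d\log(2\delta)\le\kappa$$

and the following property. All finite values $K(s)$, with $K\in\mathcal K_N$ and $s$ real, lie in the closure of the union of the images of $\Lambda$ rational maps on $\mathbb R^d$, each having numerators and a common denominator of degree at most $\delta$. A sequence of structures is *lean* if its size is $o(N\nu)$.

*Example 1. Sparse controllers.* Let $K$ have at most $d$ nonzero entries, called links, placed freely among $p\ge d$ allowed positions. Each link is an arbitrary transfer function. With $\Lambda=\binom pd$ and $\delta=1$, the size is at most $d\log(2ep/d)$. The structure is lean if $d\log N=o(N\nu)$, and also if $d=o(N\nu)$ and $p=O(N\nu)$. Hence decentralized control is lean, and on the complete graph so is the set of all controllers with at most $d=o(N^2)$ links. □

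*Example 2. Central coordinators.* Add to a lean sparse controller a full, strictly proper controller of order $k$. Its values have rank at most $k$, which requires $O(kN)$ further variables and $\delta=2$. The structure stays lean if $k=o(\nu)$. □

*Example 3. Block diagrams.* Let $d$ arbitrary scalar transfer functions be interconnected through a fixed constant matrix. By Cramer's rule the size is at most $d\log(2d)$. This covers hierarchical and multi-hop architectures, whose transfer matrices may be full. □

*Example 4. Matched isotropic coupling.* By this we mean that $B_0=B_1$, $C_0=C_1$, all $D_{ij}=0$, and the $E_l$ are the $q^2$ matrix units multiplied by $\sigma/\sqrt q$, with $\sigma>0$. Each performance output then disturbs each performance input of the neighboring cells. The stabilizing channel of [1, (6)] is the case $B_1=B_2$, $C_1=C_2$. Any discrete-time standard plant can serve as such a cell once $w$ and $z$ are delayed by one step and padded with zeros.

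In discrete time this channel is regular under the usual assumption that, on $\partial\Omega$,

$$
\begin{bmatrix}s-A&-B_2\\C_1&0\end{bmatrix}\text{ is injective},\qquad \begin{bmatrix}s-A&B_1\\-C_2&0\end{bmatrix}\text{ is surjective}.
$$

Indeed, the first identity in (6) gives $[\,s-A\;\;-B_2\,]\Phi_N=[\,I\;\;0\,]+B_1\Delta_N\hat C\Phi_N$, so $\|\Phi_N\|\le C(1+\|\hat C\Phi_N\|)$. By the second identity, $\hat C\Phi_N$ times the second matrix equals $[\,C_1+T_N\Delta_NC_1\;\;\;T_N\,]$, so $\|\hat C\Phi_N\|\le C(1+\|T_N\|)$. □

## III. THE LIMIT CRITERION

We recall some facts from free probability [19]. Let $a_l,b_l$ be creation operators on a full Fock space; they are isometries with mutually orthogonal ranges. The operators $c_l=a_l+b_l^*$ form a *circular family*. They generate a unital $C^*$-algebra $\mathcal C$ with a faithful trace $\tau$. For $|\zeta|=1$, the rotation $c_l\mapsto\zeta c_l$ is a trace-preserving automorphism of $\mathcal C$.

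Two subalgebras of a tracial algebra are *free* if every product of trace-zero elements, taken alternately from the two, has trace zero. A family $(c_l)$ is circular and free from a $*$-algebra $\mathcal B$ if and only if

$$
\tau(c_lW)=\sum_{W=Uc_l^*V}\tau(U)\tau(V)\tag{7}
$$

for all words $W$ in the $c_m$, the $c_m^*$ and generators of $\mathcal B$ with their adjoints. This is the recursion behind the free Wick formula. Together with its adjoint, it determines all mixed moments from those of $\mathcal B$.

Theorem 2.10 of [14] concerns independent centered Hermitian Gaussian $N\times N$ matrices $X$ with $\|\mathbb EX^2-I\|\to0$, whose entries have a covariance matrix of norm $o(\log^{-3}N)$. It states that the norm of each polynomial in these matrices converges, almost surely and in expectation, to the norm of that polynomial in free semicircular elements.

The matrices $(G_l+G_l^T)/\sqrt2$ and $(G_l-G_l^T)/(i\sqrt2)$ are independent. They have $\mathbb EX^2=\operatorname{diag}(1\pm S_{jj})$ and covariance norm at most $2/\nu$. Hence, for every polynomial $p$,

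$$
\|p(G,G^T)\|\to\|p(c,c^*)\|\quad\text{almost surely and in expectation.}\tag{8}
$$

In particular $\|G_l\|\to2$. By density, almost surely (8) holds for all $p$ simultaneously.

Let $\Delta$ and $J$ be obtained from $\Delta_N$ and $J_N$ by substituting $c_l$ for $G_l$. A cell controller $K_0$ is *admissible* if it stabilizes the cell and $I-J\Phi(K_0)(s)$ is invertible for all $s\in\bar\Omega$. With $\Phi=\Phi(K_0)$, we put

$$
f_\infty(K_0)=\max_{s\in\partial\Omega}\big\|D_{11}+\hat C\Phi(I-J\Phi)^{-1}\hat B\big\|,\qquad \gamma^*=\inf_{K_0}f_\infty(K_0),\tag{9}
$$

where $f_\infty(K_0)=\infty$ if $K_0$ is not admissible.

*Proposition 1:* Almost surely, every admissible $K_0$ stabilizes the network for all large $N$, with $\|\Phi_N(K_0)\|_\infty$ bounded, and $f_N(K_0)\to f_\infty(K_0)$. This holds uniformly on sets of admissible controllers whose maps $\Phi(K_0)$ form a compact subset of $RH_\infty$.

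*Proof:* Fix a free ultrafilter. By (8), the assignment $c_l\mapsto(G_l)_N$ extends to an injective $*$-homomorphism from $\mathcal C$ into the bounded matrix sequences, modulo those whose norm tends to zero along the ultrafilter. Such a map is isometric on block matrices and preserves inverses.

Let cell matrices $M_N$ converge to a matrix $M$ for which $I-JM$ is invertible. As the ultrafilter was arbitrary, $I-J_NM_N$ has a bounded inverse for large $N$, and the norm of $D_{11}+\hat CM_N(I-J_NM_N)^{-1}\hat B$ converges to its free counterpart. The same holds along subsequences, so both statements are uniform on compact sets of such $M$.

Apply this to $M=\Phi(K_0)(s)$, $s\in\bar\Omega$. Stability follows because the characteristic polynomial of the coupled loop is that of the uncoupled loop times $\det(I-J_N\Phi(K_0)(s))$. ∎

The condition $\lambda_N\to0$ has not been used so far.

## IV. GLOBAL OPTIMUM OF LEAN STRUCTURES

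We now show that $\gamma^*$ is also a lower bound. Given a controller for the network, we average the diagonal blocks of its closed loop. We then prove that this average is approximated by closed loops of cell controllers which perform at least as well in the limit.

### A. Preparation

The first lemma is a packing argument in the style of Dudley [20]. It uses Warren's theorem [21]: $m\ge d$ real polynomials of degree at most $k$ in $d$ variables realize at most $(4ekm/d)^d$ sign patterns without zeros.

*Lemma 1:* Let $\mathcal S$ be the set of values at real points of a structure of size $\kappa$, equipped with any Euclidean norm. An $\epsilon$-separated subset of $\mathcal S$ within the ball of radius $\rho$ has at most $e^{C\kappa}$ points, where $C$ depends only on $\rho/\epsilon$.

*Proof:* After a small perturbation and a rescaling, we may assume that the points $X_1,\dots,X_M$ lie in the images of the rational maps and in the unit ball, and that they are $\epsilon$-separated with $\epsilon\le1$.

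The angle between $(X_i,1)$ and $(X_j,1)$ is at least $\epsilon/2$. An affine function with standard Gaussian coefficients therefore separates $X_i$ from $X_j$ with probability at least $\epsilon/2\pi$. By a union bound, there are $m=d+\lceil(4\pi/\epsilon)\log M\rceil$ affine functions under which the $M$ points have distinct sign patterns without zeros.

Along each rational map, these signs are those of polynomials of degree at most $2\delta$. Hence $M\le\Lambda(8e\delta m/d)^d$, and

$$
\log M\le\kappa+d\log\Big(4e\Big(2+\frac{4\pi\log M}{\epsilon d}\Big)\Big)\le\kappa+C_\epsilon d+\tfrac12\log M .
$$

Since $d\le\kappa/\log2$, the claim follows. ∎

The next lemma says that a lean controller cannot be correlated with the couplings, however it is chosen. For a network matrix $X$, consider words $W$ in the $G_m$, the entries of $X$, and their transposes. Put

$$
e_{l,W}(X)=\operatorname{tr}(G_lW)-\sum_{W=UG_l^TV}\operatorname{tr}U\,\operatorname{tr}V .
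$$

*Lemma 2:* Let $\mathcal S_N$ be the sets of values at real points of a lean sequence of structures. Almost surely, for all $l$, $W$ and $\rho$,

$$
\sup\{|e_{l,W}(X)|:\ X\in\mathcal S_N,\ \|X\|\le\rho\}\to0 .
$$

*Proof:* Fix a deterministic $X$ with $\|X\|\le\rho$. Gaussian integration by parts gives

$$
\mathbb E\operatorname{tr}(G_lW)=\sum_{W=UG_l^TV}\mathbb E\,\frac1N\sum_{i,j}S_{ij}U_{jj}V_{ii}+\sum_{W=UG_lV}\mathbb E\,\frac1N\sum_{i,j}S_{ij}U_{ji}V_{ji}.
$$

In the first sum, each term under the expectation differs from $\operatorname{tr}U\operatorname{tr}V$ by at most $\lambda_N\|U\|\|V\|$. In the second, each term is bounded by $\|U\|\|V\|/\nu$. By (8) and Gaussian concentration, every moment of $\|G_m\|$ is bounded. Hence $\mathbb Ee_{l,W}(X)\to0$ uniformly in $X$.

Let $\tilde e$ be obtained from $e_{l,W}$ by replacing each $G_m$ with its nearest point, in Frobenius norm, in the convex set $\{\|G\|\le3\}$. Since $\mathbb P(\|G_m\|>3)\to0$, the Cauchy–Schwarz inequality shows that $\mathbb E\tilde e(X)\to0$ uniformly as well.

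For the norm $N^{-1/2}\|\cdot\|_F$, the function $\tilde e$ is $C$-Lipschitz in the $G_m$, and in $X$ on $\{\|X\|\le\rho\}$. It is therefore $C(N\nu)^{-1/2}$-Lipschitz in the underlying standard Gaussians, and

$$
\mathbb P\big(|\tilde e(X)-\mathbb E\tilde e(X)|>\epsilon\big)\le2\exp(-\epsilon^2N\nu/C).
$$

By Lemma 1, $\mathcal S_N\cap\{\|X\|\le\rho\}$ has an $\epsilon$-net of cardinality $e^{o(N\nu)}$ for the same norm. The union bound and the Borel–Cantelli lemma give $\limsup_N\sup_X|\tilde e(X)|\le C\epsilon$ almost surely. Finally, $\tilde e=e_{l,W}$ for large $N$, and countably many $l,W,\rho,\epsilon$ suffice. ∎

### B. Averaging the closed loop

Let $\mathcal M$ be a von Neumann algebra with a faithful normal trace $\tau$, containing a circular family. Let $\mathcal E$ be the trace-preserving conditional expectation onto the von Neumann algebra generated by the $c_l$. It is the orthogonal projection for the inner product $\tau(x^*y)$. It is contractive on block matrices, and it commutes with left and right multiplication by the $c_l$ [22, Sec. 1.5].

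A closed loop contains the couplings but not their adjoints. This is why the following identity applies to it.

*Lemma 3:* Let $\beta_0,\dots,\beta_k$ belong to a unital $*$-algebra which is free from the circular family. Then

$$
\mathcal E(\beta_0c_{l_1}\beta_1\cdots c_{l_k}\beta_k)=\tau(\beta_0)\cdots\tau(\beta_k)\,c_{l_1}\cdots c_{l_k}.
$$

*Proof:* Write $\beta_j=\tau(\beta_j)+\beta_j^\circ$ and expand. The term without any $\beta_j^\circ$ is the right-hand side. Every other term is a multiple of a product

$$u_0\beta^\circ_{j_1}u_1\cdots u_{m-1}\beta^\circ_{j_m}u_m,\qquad m\ge1,$$

where the $u_i$ are words in the $c_l$ without adjoints. The inner words $u_1,\dots,u_{m-1}$ are nonempty, so they have trace zero by rotation invariance.

The trace of this product against a polynomial $p$ in $c,c^*$ equals $\tau(p'\beta^\circ_{j_1}u_1\cdots\beta^\circ_{j_m})$, where $p'=u_mpu_0$. Split $p'$ into a scalar and an element of trace zero. Both contributions vanish by freeness, so $\mathcal E$ annihilates the product. ∎

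*Proposition 2:* Let $(\mathcal K_N)$ be lean. Almost surely the following holds. Suppose that, for $N$ in an infinite set, $K_N\in\mathcal K_N$ stabilizes the network, $\|\Phi_N(K_N)\|_\infty\le M$, and $f_N(K_N)\to\gamma$. Let $\mathcal U$ be a free ultrafilter on that set, and put

$$
\bar\Phi(s)=\lim_{\mathcal U}\operatorname{tr}\Phi_N(K_N)(s),\qquad s\in\Omega .
$$

Then:

(i) For all large real $s$, the sequence $\Phi(K_N)(s)$ is bounded and $\bar\Phi(s)=\lim_{\mathcal U}\operatorname{tr}\Phi(K_N)(s)$.

(ii) $\bar\Phi$ is real, bounded and analytic on $\Omega$, and satisfies (6).

(iii) $I-J\bar\Phi(s)$ has an inverse which is bounded uniformly on $\Omega$, and $\|D_{11}+\hat C\bar\Phi(I-J\bar\Phi)^{-1}\hat B\|\le\gamma$ on $\Omega$.

*Proof:* We work on the event where (8) and Lemma 2 hold. Let $\mathcal M$ be the tracial ultraproduct of the matrix algebras along $\mathcal U$ [22, App. A]. Its elements are the classes $[X_N]$ of bounded sequences, modulo those with $\lim_{\mathcal U}\operatorname{tr}X_N^*X_N=0$. Its trace is $\tau=\lim_{\mathcal U}\operatorname{tr}$, and $\|[X_N]\|\le\lim_{\mathcal U}\|X_N\|$, also for block matrices.

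By Lemma 2 and (7), the $c_l=[G_l]$ form a circular family. Since $\tau$ is faithful, they generate a copy of $\mathcal C$. By Cauchy's estimates, $s\mapsto[\Phi_N(K_N)(s)]$ is analytic on $\Omega$. Hence so is

$$
\Psi(s)=\mathcal E\big([\Phi_N(K_N)(s)]\big).
$$

By contractivity of $\mathcal E$ and the maximum principle, we have on $\Omega$

$$
\|\Psi\|\le M,\qquad\|D_{11}+\hat C\Psi\hat B\|\le\gamma,\qquad\tau(\Psi)=\bar\Phi .\tag{10}
$$

We compute $\Psi(s)$ for large real $s$. The lower right block $U$ of $\Phi_N(K_N)$ satisfies $(I+UP)K_N=U$, where $P=C_2(s-A-B_0\Delta_NC_0)^{-1}B_2$. Here $P=O(1/s)$ uniformly in $N$. So there is $s_1$, independent of $N$, such that $\|K_N(s)\|\le2M$ for $s\ge s_1$. It follows that $R=O(1/s)$ in (4). After increasing $s_1$, the matrices $\Phi(K_N)(s)$ are bounded and $\|J_N\Phi(K_N)(s)\|\le\frac12$.

Fix $s\ge s_1$ and put $\Theta=[\Phi(K_N)(s)]$. The entries of $\Theta$ lie in the unital $C^*$-algebra generated by the entries of $[K_N(s)]$. By Lemma 2 and (7), this algebra is free from the $c_l$. Expanding (5) and applying Lemma 3 entrywise gives

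$$
\Psi(s)=\sum_{k\ge0}\mathcal E\big(\Theta(J\Theta)^k\big)=\sum_{k\ge0}\tau(\Theta)\big(J\tau(\Theta)\big)^k .
$$

The terms with $k\ge1$ have trace zero, so $\bar\Phi(s)=\tau(\Theta)$. This proves (i). It also shows that $\bar\Phi$ satisfies (6) for $s\ge s_1$, and that for these $s$

$$
\Psi=\bar\Phi+\bar\Phi J\Psi=\bar\Phi+\Psi J\bar\Phi .\tag{11}
$$

By analytic continuation, (6) and (11) hold on all of $\Omega$. As $\bar\Phi$ is a limit of real functions, (ii) follows.

By (11), $I+J\Psi$ is the inverse of $I-J\bar\Phi$, and $\Psi=\bar\Phi(I-J\bar\Phi)^{-1}$. The inverse has entries in $\mathcal C$, because $C^*$-subalgebras are closed under inversion. Now (iii) follows from (10). ∎

Note that $K_N$ was not assumed to stabilize the uncoupled cells. The series is used only for large $s$, and analyticity supplies the rest.

### C. Recovering a cell controller

Choose $F$ and $L$ so that $A_F=A+B_2F$ and $A_L=A+LC_2$ are stable. Let $\Phi_0$ be the map (4) of some stabilizing cell controller. By the Youla parameterization [23], the maps (4) of all stabilizing cell controllers are exactly

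$$
\Phi=\Phi_0+\Phi_1Q\Phi_2,\qquad Q\in RH_\infty,\tag{12}
$$

where

$$
\Phi_1=\begin{bmatrix}(s-A_F)^{-1}B_2\\ I+F(s-A_F)^{-1}B_2\end{bmatrix},\qquad \Phi_2=\big[\,C_2(s-A_L)^{-1}\;\;\;I+C_2(s-A_L)^{-1}L\,\big].
$$

The parameter is recovered as

$$
Q=[\,-F\;\;I\,]\,(\Phi-\Phi_0)\begin{bmatrix}-L\\I\end{bmatrix}.\tag{13}
$$

*Lemma 4:* Let $\bar\Phi$ be as in Proposition 2(ii), and let $\epsilon>0$. There is a stabilizing cell controller $K_0$ such that each value $\Phi(K_0)(s)$, $s\in\bar\Omega$, lies within $\epsilon$ of a value of $\bar\Phi$ on $\Omega$.

*Proof:* If $(s-A)x=B_2u$, then the column $(x,u)$ equals $\Phi_1(u-Fx)$. Dually, if $\xi(s-A)=\omega C_2$, then the row $(\xi,\omega)$ equals $(\omega-\xi L)\Phi_2$. By (6), this applies to the columns and rows of $\bar\Phi-\Phi_0$. Hence $\bar\Phi=\Phi_0+\Phi_1\bar Q\Phi_2$, where $\bar Q$ is given by (13) and is real, bounded and analytic.

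Use the coordinate $\zeta=(1-s)/(1+s)$, or $\zeta=1/s$ in discrete time, in which $\Omega$ is the unit disk. The $\Phi_i$ are uniformly continuous on the closed disk. Therefore

$$\Phi_0(\zeta)+\Phi_1(\zeta)\bar Q(\rho\zeta)\Phi_2(\zeta)-\bar\Phi(\rho\zeta)\to0$$

uniformly as $\rho\uparrow1$. Fix $\rho$ close to one, and take for $Q$ in (12) a Taylor polynomial of $\bar Q(\rho\zeta)$ of high degree. ∎

### D. The optimal value

*Theorem 1:* Assume (H), and let $(\mathcal K_N)$ be lean. Almost surely:

(a) Whenever controllers $K_N\in\mathcal K_N$ stabilize the network for $N$ in an infinite set, with $\|\Phi_N(K_N)\|_\infty$ bounded, we have $\liminf f_N(K_N)\ge\gamma^*$.

(b) If the channel is regular and each cell controller belongs to $\mathcal K_N$ for all large $N$, then

$$
\lim_{N\to\infty}\gamma_N(\mathcal K_N)=\gamma^*,
$$

the case $\gamma^*=\infty$ included.

*Proof:* For (a), pass to a subsequence along which $f_N(K_N)$ tends to its lower limit $\gamma$. Take $\bar\Phi$ from Proposition 2 and $K_0$ from Lemma 4. Since the inverses in (iii) are uniformly bounded, $K_0$ is admissible for small $\epsilon$, and $f_\infty(K_0)\le\gamma+O(\epsilon)$. Hence $\gamma^*\le\gamma$.

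For (b), Proposition 1 gives $\limsup\gamma_N(\mathcal K_N)\le\gamma^*$. If the lower limit is finite, regularity bounds $\|\Phi_N\|_\infty$ along a subsequence of near-minimizers, and (a) applies. ∎

*Remark.* The construction of $K_0$ does not involve the channel. Theorem 1 therefore extends to the maximum of finitely many channels, as in [1, Example 9]. For (b) it suffices that one of them is regular. □

## V. A FREQUENCY DOMAIN TEST ON ONE CELL

The criterion (9) involves operators on an infinite-dimensional space. We now eliminate them. For a stabilizing cell controller, let $H=[H_{ij}]_{i,j=1,2}$ be the closed-loop transfer matrix $(w,v)\to(z,r)$ of the isolated cell. The operator in (9) is then

$$T=H_{11}+H_{12}(I-\Delta H_{22})^{-1}\Delta H_{21},$$

and $I-J\Phi$ is invertible if and only if $I-\Delta H_{22}$ is. Put

$$
\eta(X)=\sum_lE_lXE_l^T,\qquad\eta^*(Y)=\sum_lE_l^TYE_l .
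$$

*Theorem 2:* Let $K_0$ stabilize the cell, and let $\gamma>0$. Then $f_\infty(K_0)<\gamma$ if and only if, for every $s\in\partial\Omega$, there are Hermitian $q\times q$ matrices $X,Y\succ0$ such that

$$
\left\|\begin{bmatrix}\gamma^{-1}I&0\\0&\eta^*(Y)+X^{-1}\end{bmatrix}^{1/2}H(s)\begin{bmatrix}\gamma^{-1}I&0\\0&\eta(X)\end{bmatrix}^{1/2}\right\|<1,\tag{14}
$$

$$
\left\|\begin{bmatrix}\gamma^{-1}I&0\\0&\eta^*(Y)\end{bmatrix}^{1/2}H(s)\begin{bmatrix}\gamma^{-1}I&0\\0&\eta(X)+Y^{-1}\end{bmatrix}^{1/2}\right\|<1.\tag{15}
$$

For fixed multipliers, these are two weighted $H_\infty$ constraints on one cell, convex in the Youla parameter. We do not claim joint convexity in general.

### A. Proof of sufficiency

Fix $s\in\partial\Omega$. The inequalities are strict, so they persist when $\gamma$, $\eta(X)$ and $\eta^*(Y)$ are replaced by some $\gamma'<\gamma$, $W=\eta(X)+\epsilon I$ and $V=\eta^*(Y)+\epsilon I$.

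Let $|\zeta|\le1$. Take vectors $w,v$ with entries in Fock space, and put $(z,r)=H(w,v)$ and $g=v-\zeta\Delta r$. Then $v=v_1+v_2$, where

$$
v_1=\zeta\sum_lE_la_lr,\qquad v_2=\zeta\sum_lE_lb_l^*r+g .
$$

The projection $P=\sum_lb_lb_l^*$ commutes with cell matrices, and $Pv_1=0$. We use the elementary inequality

$$
\Big|\sum_iR_i\xi_i\Big|^2_{(\sum_iR_iR_i^*)^{-1}}\le\sum_i|\xi_i|^2 .\tag{16}
$$

Apply (14) on the range of $P$, and (15) together with (16) on the range of $P'=I-P$. This gives

$$
\begin{aligned}
|Pz|^2/\gamma'+|Pr|_V^2+|Pr|^2_{X^{-1}}&\le\gamma'|Pw|^2+|Pv_2|^2_{W^{-1}},\\
|P'z|^2/\gamma'+|P'r|_V^2&\le\gamma'|P'w|^2+|P'v_2|^2_{W^{-1}}+|v_1|_Y^2 .
\end{aligned}
$$

The $a_l$ are isometries with orthogonal ranges, so $|v_1|^2_Y\le|r|^2_{\eta^*(Y)}$. By (16), applied to the matrices $E_lX^{1/2}$ and $\sqrt\epsilon I$, we have $|v_2|^2_{W^{-1}}\le|Pr|^2_{X^{-1}}+|g|^2/\epsilon$. Adding the two inequalities therefore yields

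$$
|z|^2/\gamma'+\epsilon|r|^2\le\gamma'|w|^2+|g|^2/\epsilon .\tag{17}
$$

For $w=0$ we have $g=(I-\zeta\Delta H_{22})v$, and (17) gives $|v|\le C|g|$. So $I-\zeta\Delta H_{22}$ is bounded below uniformly in $|\zeta|\le1$. By continuation from $\zeta=0$, it is invertible. Taking $\zeta=1$ and $g=0$ in (17) gives $\|T(s)\|\le\gamma'<\gamma$.

It remains to check admissibility. By compactness, $(I-\zeta\Delta H_{22}(s))^{-1}$ is bounded for $s\in\partial\Omega$ and $\zeta$ in a disk of radius greater than one. By Cauchy's estimates, some power $(\Delta H_{22})^k$ has norm less than one on all of $\partial\Omega$. By the maximum principle the same holds on $\bar\Omega$, so $K_0$ is admissible. ∎

### B. Proof of necessity

Let $f_\infty(K_0)<\gamma$. For $s\in\bar\Omega$, the spectrum of $\Delta H_{22}(s)$ is rotation invariant and omits $1$, so it omits the unit circle. The Riesz projection for the exterior of that circle is continuous in $s$. It vanishes at $s=\infty$, where $H_{22}=0$, and hence everywhere. Thus $\Delta H_{22}(s)$ has spectral radius less than one.

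Fix $s\in\partial\Omega$ and put

$$\hat\Delta=\operatorname{diag}(0,\Delta),\qquad \Psi_\zeta=\zeta H(I-\zeta\hat\Delta H)^{-1},\qquad|\zeta|\le1.$$

The upper left block of $\Psi_1$ is $T$. Let $V_0$ and $W_0$ be the matrices $\operatorname{diag}(\gamma^{-1}I,\epsilon I)$ on the outputs and on the inputs of $H$. For small $\epsilon>0$ we have $\|V_0^{1/2}\Psi_\zeta W_0^{1/2}\|<1$ at $\zeta=1$. By rotation invariance and the maximum principle, this holds for all $|\zeta|\le1$.

For any $Z$, write $\langle Z\rangle=\begin{bmatrix}0&Z\\Z^*&0\end{bmatrix}$. If $V,W\succ0$ and $\|V^{1/2}ZW^{1/2}\|<1$, then

$$\Gamma(Z;V,W):=\langle Z\rangle\big(I-\operatorname{diag}(V,W)\langle Z\rangle\big)^{-1}$$

exists, and its diagonal blocks are

$$
Z(W^{-1}-Z^*VZ)^{-1}Z^*\succeq0,\qquad Z^*(V^{-1}-ZWZ^*)^{-1}Z\succeq0 .\tag{18}
$$

Put $\mathbf H=\langle H\rangle$, $\mathbf C=\langle\hat\Delta^*\rangle$ and $\mathbf D_0=\operatorname{diag}(V_0,W_0)$. Since $t\mathbf H(I-t\mathbf C\mathbf H)^{-1}=\langle\Psi_t\rangle$, the operator

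$$
\mathbf G(t):=t\mathbf H\big(I-t(\mathbf D_0+\mathbf C)\mathbf H\big)^{-1}=\Gamma(\Psi_t;V_0,W_0)
$$

exists and is real analytic for $t\in[0,1]$.

Let $\mathbf M(t)=\tau(\mathbf G(t))$. Let $X(t)$ and $Y(t)$ be its diagonal blocks corresponding to $r$ and to $v$. They are positive semidefinite by (18). Since $\tau(c_lc_m)=0$ and $\tau(c_lc_m^*)=\delta_{lm}$,

$$
\mathbf D:=\mathbf D_0+\tau(\mathbf C\mathbf M\mathbf C)=\operatorname{diag}(V,W),
$$

where now

$$V=\operatorname{diag}\big(\gamma^{-1}I,\ \epsilon I+\eta^*(Y)\big),\qquad W=\operatorname{diag}\big(\gamma^{-1}I,\ \epsilon I+\eta(X)\big).$$

For small $t$ we have $\mathbf G=\sum_{k\ge0}\mathbf R(\mathbf C\mathbf R)^k$, with the cell matrix $\mathbf R=t\mathbf H(I-t\mathbf D_0\mathbf H)^{-1}$. Applying (7) and its adjoint to the first letter of each term of $\mathbf C\mathbf G$ gives $\tau(\mathbf C\mathbf G)=\tau(\mathbf C\mathbf M\mathbf C)\mathbf M$. Taking the trace of $\mathbf G=t\mathbf H+t\mathbf H(\mathbf D_0+\mathbf C)\mathbf G$ then yields the standard matrix Dyson equation [19],

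$$
\mathbf M=t\mathbf H+t\mathbf H\mathbf D\mathbf M .
$$

By analyticity it holds on all of $[0,1]$. It implies $(I-t\mathbf H\mathbf D)(I+\mathbf M\mathbf D)=I$, so $1$ is never a singular value of $tV^{1/2}HW^{1/2}$. By continuity from $t=0$, we obtain at $t=1$

$$\|V^{1/2}HW^{1/2}\|<1,\qquad \mathbf M=\Gamma(H;V,W).$$

By (18), this means $X=H_r(W^{-1}-H^*VH)^{-1}H_r^*$, where $H_r=[H_{21}\;H_{22}]$.

Let $X'=X+\epsilon'I$ and $Y'=Y+\epsilon'I$, with $\epsilon'>0$ so small that $\epsilon'\eta(I)\preceq\epsilon I$ and $\epsilon'\eta^*(I)\preceq\epsilon I$. A Schur complement gives

$$
H^*VH+H_r^*X'^{-1}H_r\prec W^{-1}.
$$

Since $V\succeq\operatorname{diag}(\gamma^{-1}I,\eta^*(Y'))$ and $W\succeq\operatorname{diag}(\gamma^{-1}I,\eta(X'))$, this implies (14) for $X',Y'$. The second block in (18) gives (15) in the same way. ∎

## VI. LOCAL AND GLOBAL OPTIMALITY

Throughout this section the coupling is matched and isotropic, as in Example 4. The four blocks of $H$ are then equal. We denote them by $Z=\hat C\Phi(K_0)\hat B$, which is affine in the Youla parameter.

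### A. Convexity of the cell problem

For $\vartheta>\|Z\|$ define

$$
h(Z,\vartheta)=\frac{\sigma^2}q\operatorname{Tr}\big[Z^*Z(I-\vartheta^{-2}Z^*Z)^{-1}\big].
$$

*Proposition 3:* The function $h$ is jointly convex. A stabilizing cell controller satisfies $f_\infty(K_0)<\gamma$ if and only if, for every $s\in\partial\Omega$, there is $\vartheta>\|Z(s)\|$ with

$$
h(Z(s),\vartheta)+\vartheta/\gamma<1 .\tag{19}
$$

In particular, the sublevel sets of $f_\infty$ are convex in the Youla parameter, and $K_0$ is admissible if and only if $\sigma^2\|Z(s)\|_F^2<q$ on $\partial\Omega$.

*Proof:* In terms of Schatten norms,

$$h(Z,\vartheta)=\frac{\sigma^2}q\sum_{k\ge1}\left(\frac{\|Z\|_{2k}^k}{\vartheta^{k-1}}\right)^2 .$$

Each bracket is the perspective of a nonnegative convex function, so its square is convex.

Here $\eta(X)=\eta^*(X)=(\sigma^2/q)(\operatorname{Tr}X)I$. Put $\alpha=\gamma^{-1}+(\sigma^2/q)\operatorname{Tr}X$ and $\beta=\gamma^{-1}+(\sigma^2/q)\operatorname{Tr}Y$. Conditions (14) and (15) read

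$$Z^*(\beta I+X^{-1})Z\prec\alpha^{-1}I,\qquad Z(\alpha I+Y^{-1})Z^*\prec\beta^{-1}I.$$

Equivalently, $\alpha\beta\|Z\|^2<1$ and

$$
X\succ\alpha Z(I-\alpha\beta Z^*Z)^{-1}Z^*,\qquad Y\succ\beta Z^*(I-\alpha\beta ZZ^*)^{-1}Z .\tag{20}
$$

Taking traces gives $h(Z,(\alpha\beta)^{-1/2})+1/(\gamma\min(\alpha,\beta))<1$. As $h$ is nonincreasing in $\vartheta$, (19) holds with $\vartheta=1/\min(\alpha,\beta)$.

Conversely, assume (19). Take the right-hand sides of (20) with $\alpha=\beta=1/\vartheta$, and add $\epsilon I$ to each, where $\sigma^2\epsilon=(1-h(Z,\vartheta))/\vartheta-1/\gamma>0$. The resulting $X$ and $Y$ reproduce $\alpha=\beta=1/\vartheta$ and satisfy (20). Theorem 2 now gives the equivalence.

The last assertion follows because $h(Z(s),\vartheta)$ decreases to $\sigma^2\|Z(s)\|_F^2/q$ as $\vartheta\to\infty$, uniformly on $\partial\Omega$. ∎

Formula (19) is also consistent with Biane's description of the support of a free convolution with a semicircle [24]. What matters for synthesis is its joint convexity.

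### B. Critical points of the network criterion

Fix linearly independent $Q_1,\dots,Q_k\in RH_\infty$. For $\theta\in\mathbb R^k$, let $K_\theta$ be the cell controller with Youla parameter $\sum_j\theta_jQ_j$. Write $f_N(\theta)=f_N(K_\theta)$ and $f_\infty(\theta)=f_\infty(K_\theta)$, and put $\gamma^{(k)}=\inf_\theta f_\infty(\theta)$. The function $f_N$ is a nonsmooth composite criterion of the kind minimized in [1], defined on the open set of stabilizing $\theta$.

*Theorem 3:* Assume (H) and matched isotropic coupling. Almost surely, every sequence of Clarke critical points $\theta_N$ of $f_N$ for which $\|\Phi_N(K_{\theta_N})\|_\infty$ is bounded satisfies

$$f_N(\theta_N)\to\gamma^{(k)}.$$

Moreover, if the span of $Q_1,Q_2,\dots$ is uniformly dense in $RH_\infty$, then $\gamma^{(k)}\downarrow\gamma^*$ as $k\to\infty$.

*Proof:* The cell controllers form a lean structure. By Proposition 2(i) and (13), the Youla parameter of $K_{\theta_N}$ is bounded at each large real $s$. By linear independence, $\theta_N$ is bounded. So it suffices to treat a subsequence along which $\theta_N\to\theta$ and $f_N(\theta_N)$ converges.

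Along this subsequence, Proposition 2(i) gives $\bar\Phi=\Phi(K_\theta)$. By (iii) and continuity up to $\partial\Omega$, $K_\theta$ is admissible. Then so are all controllers in a small closed ball $U$ around $\theta$.

By Proposition 1, $f_N\to f_\infty$ uniformly on $U$, and $(I-J_N\Phi)^{-1}=I+J_N\Phi_N$ is uniformly bounded there. Consequently the second derivatives of $\theta'\mapsto T_N(K_{\theta'})$ are bounded on $U$, independently of $N$.

The function $f_N$ is a norm composed with a smooth map. Criticality therefore means that $\theta_N$ minimizes the norm of the linearization of that map at $\theta_N$ [25, Sec. 2.3]. Hence $f_N(\theta')\ge f_N(\theta_N)-C|\theta'-\theta_N|^2$ on $U$, and in the limit

$$
f_\infty(\theta')\ge f_\infty(\theta)-C|\theta'-\theta|^2,\qquad\theta'\in U .\tag{21}
$$

Suppose that $f_\infty(\theta^1)<\gamma_1<\gamma_0:=f_\infty(\theta)$ for some $\theta^1$ and $\gamma_1$. Choose $\vartheta_1(s)$ satisfying (19) for $\theta^1$ at level $\gamma_1$. By compactness of $\partial\Omega$, finitely many values suffice, so we may assume $\vartheta_1(s)\ge\underline\vartheta>0$. For $\gamma>\gamma_0$, choose $\vartheta_0(s)$ satisfying (19) for $\theta$ at level $\gamma$.

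Let $\theta^t$, $Z_t$ and $\vartheta_t$ be the convex combinations with weights $1-t$ and $t$. Convexity of $h$ gives

$$
h(Z_t,\vartheta_t)+\frac{\vartheta_t}\gamma+t\vartheta_1\Big(\frac1{\gamma_1}-\frac1\gamma\Big)<1 .
$$

Since $\vartheta_t<\gamma$, we have $\vartheta_1\ge\vartheta_t\underline\vartheta/\gamma$. Applying Proposition 3 and letting $\gamma\downarrow\gamma_0$, we obtain

$$
\frac1{f_\infty(\theta^t)}\ge\frac1{\gamma_0}+t\,\frac{\underline\vartheta}{\gamma_0}\Big(\frac1{\gamma_1}-\frac1{\gamma_0}\Big).
$$

So $f_\infty$ decreases at least linearly in $t$ near $t=0$, which contradicts (21). Therefore $f_\infty(\theta)=\gamma^{(k)}$, and $f_N(\theta_N)\to\gamma^{(k)}$.

The last assertion holds because the admissible Youla parameters form an open set on which $f_\infty$ is continuous. ∎

For a regular matched isotropic channel with $\gamma^*<\infty$, Theorems 1 and 3 answer both questions of the introduction. Given $\epsilon>0$, choose $k$ with $\gamma^{(k)}<\gamma^*+\epsilon$, and start a descent method at a fixed admissible $K_\theta$. Proposition 1 and regularity keep the closed loops of all iterates bounded. Almost surely, for large $N$, any critical point reached is then at most $\epsilon$ worse than the global optimum of any given lean structure.

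## VII. AN EXAMPLE IN CLOSED FORM

Consider matched isotropic coupling with $q=1$. Let $g>0$ be the optimal $H_\infty$ level of the isolated cell. Since $h$ increases with $|Z|$, the criterion $f_\infty$ is an increasing function of $\|Z\|_\infty$. Ordinary $H_\infty$ synthesis on one cell is therefore asymptotically optimal for the network.

Substituting $\xi=g/\vartheta$ in (19) gives $\gamma^*=g/\mu(\sigma g)$ if $\sigma g<1$, and $\gamma^*=\infty$ otherwise, where

$$
\mu(t)=\max_{0<\xi<1}\ \xi\Big(1-\frac{t^2}{1-\xi^2}\Big)=\sqrt{\frac{8+20t^2-t^4-t(t^2+8)^{3/2}}8}.
$$

Take for instance the complete graph and the discrete-time network

$$
x(t+1)=ax+\sigma Gx+w+u,\qquad y=z=x,\qquad 0<\sigma<1 .
$$

The channel is regular by Example 4. We have $Z=1/(s-a-K_0)$, so $sZ\to1$ at infinity and $\|Z\|_\infty\ge1$. Equality holds for $K_0=-a$, so $g=1$.

The centralized controller $K=-aI-\sigma G$ achieves the level $1$. By Theorem 1, the best controller with at most $d$ links, where $N\le d=o(N^2)$, has limiting level $1/\mu(\sigma)$, whatever its order. This is about $2.71$ for $\sigma=0.5$ and about $29.3$ for $\sigma=0.9$.

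The same network shows that the bound $o(N^2)$ is sharp. Given $0<\epsilon<1$, add to $K=-aI$ the links which cancel $\sigma G_{ij}$ whenever the cyclic distance between $i$ and $j$ is at most $\epsilon N/2$. This uses $(\epsilon+o(1))N^2$ links. The remaining coupling is of the form (2), with strength tending to $\sigma\sqrt{1-\epsilon}$. Proposition 1 applies, because it does not need $\lambda_N\to0$. The limiting level is $1/\mu(\sigma\sqrt{1-\epsilon})$, which is strictly below $\gamma^*$.

## VIII. CONCLUSION

For large networks of identical cells with independent Gaussian couplings satisfying (H), and for regular channels, structured $H_\infty$ synthesis reduces to a problem on one cell. Links and coordinators bring no asymptotic gain as long as the size of the structure is small compared with the number of couplings. For matched isotropic coupling the cell problem is convex, and local optimization over shared Youla parameters comes arbitrarily close to the global optimum.

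The results are asymptotic, and we have not derived a rate in $N$. They do not cover graphs of bounded degree, nor reciprocal couplings, for which Lemma 3 fails. Theorem 3 does not exclude poor critical points when each cell is tuned separately. By Theorem 1, however, separate tuning cannot improve the limiting value.
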